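# The Limit of Acceleration for Coordinate Ascent with a Quadratic Cost and a Nearly Quadratic Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal minimization algorithm is coordinate ascent on $-\psi(p_1)-\frac12\|p_1-p_2\|^2$. When $\psi$ is strongly convex with modulus $1/\kappa$, extrapolation reduces its iteration count from order $\kappa$ to order $\sqrt\kappa$. We show that this exponent is unstable. Replace the square by a position-dependent term whose curvature in $p_1$ lies in $[1-\alpha,1+\alpha]$, where $0\le\alpha<1$. For quadratic $\psi$, unrestricted dimension, large $\kappa$ and accuracy $\varepsilon\le1/\kappa$, the optimal number of exact block maximizations is

$$\Theta\big(\kappa^{\nu}\log(1/\varepsilon)\big),\qquad \nu=\frac{\pi}{2\pi-2\arcsin\alpha}.$$

The lower bound uses smooth, strongly concave functions. It holds for randomized methods that also see function values. If the underlying inner product is not given, it holds for deterministic methods that see exact gradients as well. Extrapolation by a fractional difference attains the bound.

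KEY WORDS: coordinate ascent, proximal minimization, acceleration, lower complexity bounds

## 1. Introduction

Several classical algorithms amount to coordinate ascent on a function of the form

$$\Phi(p_1,p_2)=-\psi(p_1)-D(p_1,p_2),\tag{1.1}$$

where $\psi$ is convex and $D$ penalizes the distance between its arguments. Tseng [17] developed a convergence theory for block coordinate relaxation (BCR) on concave functions that are differentiable apart from separable terms. He observed that the choice $D=\frac12\|p_1-p_2\|^2$ gives the proximal minimization algorithm and, on the dual side, the method of multipliers. His convergence theory gives this coupling no advantage over other differentiable ones.

For the quadratic coupling, faster algorithms are now known. If $\psi$ has modulus $1/\kappa$, performing the same maximizations at extrapolated points reduces their number from order $\kappa$ to order $\sqrt\kappa$ [8, 16]. This is optimal for proximal oracles [19]. Acceleration is also available for general smooth couplings [9] and for inexact proximal steps [14], but those methods take additional gradient steps in a known metric. We ask whether block maximization itself supports the accelerated rate when $D$ is merely close to the square.

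It does not. If the curvature of $D$ may deviate from that of the square by a fraction $\alpha$, the exponent $1/2$ must be replaced by at least

$$\nu=\frac{\pi}{2\pi-2\arcsin\alpha},$$

and for quadratic $\psi$ this value is attained. For example, $\alpha=1/2$ gives $\nu=3/5$, and $\nu\to1$ as $\alpha\to1$. The order $\sqrt\kappa$ is retained precisely when $\alpha\log\kappa$ stays bounded.

No noise is involved, since every answer comes from one fixed concave function. The loss arises because a nonquadratic coupling can make exact maximization act as a linear map with nonreal eigenvalues. [The lower bound also applies to the larger class in which $\psi$ is any strongly convex function. For that class we prove only a local upper bound, under a regularity condition, and we do not determine the global exponent.]

In §2 we state our assumptions and describe the extrapolated algorithm, whose rate is derived in §3. The lower bound is stated in §4 and rests on an example built in §5. In §6 we show that, for quadratic $\psi$, no loss occurs if $D$ depends only on $p_1-p_2$.

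We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\nabla_1$ for the gradient in the first argument. The plane is identified with $\mathbb C$, so the gradient of a real function on $\mathbb C$ is a complex number. Complex powers take their principal values.

## 2. Coordinate Ascent with a Nearly Quadratic Proximal Term

Fix $\alpha\in[0,1)$ and $\kappa\ge1$. We impose the following conditions on (1.1).

**Assumption A:**

(a) $\psi:\Re^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and strongly convex with modulus $1/\kappa$. Its minimizer is denoted by $x^*$.

(b) $D$ is continuously differentiable. For each $y$, we have $D(y,y)=0$ and $\nabla_1D(y,y)=0$, and the map $x\mapsto\nabla_1D(x,y)-(x-y)$ is $\alpha$-Lipschitz.

Part (b) gives $D(x,y)\ge(1-\alpha)\|x-y\|^2/2$. Maximization over $p_2$ therefore sets $p_2:=p_1$, as in [17, §3]. Maximization over $p_1$ sets $p_1:=P(p_2)$, where

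$$P(y)=\operatorname{argmin}_x\{\psi(x)+D(x,y)\}.$$

If $x=P(y)$ and $u=y-x$, the optimality condition gives

$$u+e\in\partial\psi(x)\quad\text{for some $e$ with }\|e\|\le\alpha\|u\|.\tag{2.1}$$

Let $\mathcal Q(\alpha,\kappa)$ be the class of functions (1.1), in all dimensions, such that Assumption A holds, $\psi$ is quadratic, and $\Phi$ is strongly concave with a Lipschitz gradient. These functions meet the hypotheses of [17, Proposition 1] and of Auslender's earlier theorem [1].

For an invertible matrix $W$, put

$$\Phi_W(p_1,p_2)=\Phi(Wp_1,Wp_2).$$

This is the same problem in other coordinates, with a proximal term close to $\frac12\|W(p_1-p_2)\|^2$. We measure the error of an approximate solution $\hat x$ by $\|W\hat x-x^*\|$.

Throughout the paper,

$$\theta=\arcsin\alpha,\qquad\gamma=1-\frac{2\theta}{\pi}\in(0,1],\qquad\nu=\frac1{1+\gamma}.$$

For the algorithm, let $\lambda=(4\kappa)^{-\nu}\le1/2$ and $\tau=1-\lambda$, and define weights $b_j$ by

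$$1-(1-\tau z)^\gamma=\sum_{j\ge1}b_jz^j.$$

Thus $b_1=\gamma\tau$ and $b_{j+1}=\tau b_j(j-\gamma)/(j+1)$. The weights are nonnegative and their sum is at most one.

**The Fractional BCR Algorithm**

Given $x^0$, compute for $r=1,2,\ldots$

$$y^r=x^{r-1}+\sum_{j=1}^{r-1}b_j\,(x^{r-j}-x^{r-j-1}),\qquad x^r=P(y^r).\tag{2.2}$$

For $\gamma=1$ this is the usual momentum scheme, and $\gamma=0$ would give plain BCR. The iteration commutes with linear changes of variables. It can therefore be run on $\Phi_W$, with the same guarantees, without knowledge of $W$.

## 3. Upper Bound

Put $\delta=\gamma\lambda/16$, and let $R(v)=\operatorname{argmin}_x\{\psi(x)+\frac12\|x-v\|^2\}$ be the ordinary proximal map.

**Proposition 1** Let Assumption A hold. If $\psi$ is quadratic, then for every $x^0$ the iterates (2.2) satisfy

$$\|x^r-x^*\|\le\frac{64\kappa}{\gamma\delta}\,(1+\delta)^{1-r}\,\|x^0-x^*\|,\qquad r\ge1.\tag{3.1}$$

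If $\psi$ is not quadratic but $R$ is differentiable at $x^*$, then (3.1) holds for all $x^0$ in a neighborhood of $x^*$.

[The second statement does not require $\psi$ to be differentiable.] The proof uses an estimate for the function

$$s(z)=(1-z)(1-\tau z)^\gamma,$$

which is holomorphic near the disc $|z|\le1+\delta$ because $\tau(1+\delta)<1$.

**Lemma 1** Let $\alpha'=\sin(\theta+\delta/2)$. Then $\alpha'-\alpha\ge\gamma\delta/4$, and

$$|s(z)+a|\ge\alpha'\max\{|s(z)|,\,a/2\}\qquad\text{whenever } |z|\le1+\delta,\ a\ge1/\kappa.$$

**Proof:** Since $\pi/2-\theta=\gamma\pi/2$, we have $\theta+\delta/2\le\pi/2$ and

$$\alpha'-\alpha\ge\frac\delta2\sin\Big(\frac{\gamma\pi-\delta}{2}\Big)\ge\frac\delta2\Big(\gamma-\frac\delta\pi\Big)\ge\frac{\gamma\delta}4.$$

Write $t=1-z$, so that $s=t(\lambda+\tau t)^\gamma$. If $|t|\le\lambda$, then $|s|\le2\lambda^{1+\gamma}=1/(2\kappa)\le a/2$, and the claim follows.

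Suppose that $|t|>\lambda$. From $\operatorname{Re}t\ge-\delta$ we obtain $|\arg t|\le\pi/2+2\delta/|t|$. From $\operatorname{Re}(\lambda+\tau t)\ge\lambda/2$ and $|\lambda+\tau t|\le2|t|$ we obtain $|\arg(\lambda+\tau t)|\le\pi/2-\lambda/(4|t|)$. As $\gamma\lambda/4=4\delta$ and $|t|\le4$,

$$|\arg s|\le(1+\gamma)\frac\pi2-\frac{2\delta}{|t|}\le\pi-\theta-\frac\delta2.$$

The angle between $s$ and $-a$ is thus at least $\theta+\delta/2$, whence $|s+a|\ge\alpha'\max\{|s|,a\}$. Q.E.D.

**Proof of Proposition 1:** Translate so that $x^*=0$, and let $J$ be the Jacobian of $R$ at $0$. The map $R$ is the gradient of a convex function and is $\kappa/(\kappa+1)$-Lipschitz. Hence $J$ is symmetric, with eigenvalues in $[0,\kappa/(\kappa+1)]$.

Put $u^r=y^r-x^r$, take $e^r$ from (2.1), and let $v^r=x^r+u^r+e^r$. Then $x^r=R(v^r)$. Strong convexity gives

$$\|x^r\|\le2\kappa\|u^r\|,\qquad\|v^r\|\le4\kappa\|u^r\|.\tag{3.2}$$

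Define $f^r=R(v^r)-Jv^r$, which vanishes if $\psi$ is quadratic. Then

$$(I-J)x^r=J(u^r+e^r)+f^r.$$

Introduce the formal series $X=\sum_{r\ge1}x^rz^{r-1}$, and define $U,E,F$ in the same way. The recursion (2.2) says that

$$sX=(1-\tau z)^\gamma x^0-U.\tag{3.3}$$

Eliminating $X$, we find

$$C\,U=(I-J)(1-\tau z)^\gamma x^0-sJE-sF,\qquad C(z)=I-J+s(z)J.$$

Each nonzero eigenvalue of $J$ equals $1/(1+a)$ for some $a\ge1/\kappa$, and the corresponding eigenvalue of $C$ is $(s+a)/(1+a)$. On the kernel of $J$, $C$ is the identity. By Lemma 1, $C$ is invertible for $|z|\le1+\delta$, and on this disc

$$\|C^{-1}sJ\|\le\frac1{\alpha'},\qquad\|C^{-1}(I-J)\|\le\frac2{\alpha'},\qquad\|C^{-1}s\|\le\frac{1+2|s|}{\alpha'}\le\frac{11}{\alpha'}.$$

Let $\|u\|_k^2=\sum_{r=1}^k(1+\delta)^{2r-2}\|u^r\|^2$. The first $k$ coefficients of $U$ depend only on the first $k$ coefficients of $E$ and $F$. We may therefore truncate these two series and apply Parseval's identity on $|z|=1+\delta$, where $|1-\tau z|\le2$. This yields

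$$\alpha'\|u\|_k\le4\|x^0\|+\alpha\|u\|_k+11\|f\|_k.$$

Suppose that

$$\|f^r\|\le\frac{\gamma\delta}{88}\|u^r\|\qquad\text{for all } r\le k.\tag{3.4}$$

Then Lemma 1 gives $\|u\|_k\le32\|x^0\|/(\gamma\delta)$, and (3.2) gives (3.1) for $r=k$. This settles the quadratic case.

In the other case, choose $\eta>0$ such that $\|R(v)-Jv\|\le\gamma\delta\|v\|/(352\kappa)$ for $\|v\|\le\eta$. By (3.2), condition (3.4) holds as long as $\|v^r\|\le\eta$ for $r\le k$. Since $\langle u^k+e^k,x^k\rangle\ge0$, we have

$$(1-\alpha)\|u^k\|^2\le\langle u^k+e^k,u^k\rangle\le\langle u^k+e^k,y^k\rangle\le2\|u^k\|\|y^k\|.$$

Also $\|y^k\|\le3\max_{r<k}\|x^r\|$, so

$$\|v^k\|\le\frac{24\kappa}{1-\alpha}\max_{r<k}\|x^r\|.$$

If (3.1) holds for $r<k$, the right side is at most a constant, independent of $k$, times $\|x^0\|$. For small $\|x^0\|$, both (3.4) and (3.1) now follow by induction. Q.E.D.

This proof is a small-gain argument, of the kind used for optimization methods by Lessard, Recht and Packard [13]. The use of a fractional power to obtain a phase margin independent of the gain goes back to Bode [2].

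## 4. Lower Bound

A *method with budget $(N,M)$* makes at most $N$ block maximizations and at most $M$ evaluations, and then outputs a vector $\hat x$. Each query names a pair $(p_1,p_2)$. The queries and the output may depend arbitrarily on earlier answers, subject only to measurability in the randomized case. In particular, they need not lie in the span of those answers. Let

$$\kappa_0=\frac{10^4}{(1-\alpha)^3}.$$

**Proposition 2** Let $\kappa\ge4\kappa_0$, and let $N,M\ge0$ be integers. There is a function $\Phi\in\mathcal Q(\alpha,\kappa)$, with $\|x^*\|=1$ and $n=4(N+1)^4(2N+2M+1)$, that has the following properties.

(a) Consider a deterministic method with budget $(N,M)$ whose evaluations return the value and the full gradient. There is an invertible $W$ such that its output on $\Phi_W$ satisfies

$$\|W\hat x-x^*\|\ge\tfrac12\exp\big(-2N(\kappa_0/\kappa)^\nu\big).$$

(b) Consider a randomized method with budget $(N,M)$ whose evaluations return the value. If $W$ is a uniformly distributed orthogonal matrix, then $\Phi_W\in\mathcal Q(\alpha,\kappa)$, and the output on $\Phi_W$ satisfies

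$$\mathbb E\,\|W\hat x-x^*\|^2\ge\tfrac12\exp\big(-4N(\kappa_0/\kappa)^\nu\big).$$

(c) The gradient of $D(x,y)-\frac12\|x-y\|^2$ with respect to $(x,y)$ is $3\alpha$-Lipschitz.

We prove this in Appendix A, using the example of §5. The matrix $W$ in part (a) may be very ill conditioned. It cannot in general be taken orthogonal, because an accelerated gradient method would then solve these examples at the $\sqrt\kappa$ rate.

Consider either setting of Proposition 2, with root mean square error in the randomized one. Let $N^*(\alpha,\kappa,\varepsilon)$ be the least $N$ for which some method, with some finite $M$ independent of the dimension, guarantees an error of at most $\varepsilon\|x^*\|$. The guarantee must hold for all $\Phi\in\mathcal Q(\alpha,\kappa)$ and all $W$ allowed in that setting.

**Corollary 1** Fix $\bar\alpha<1$. For $0\le\alpha\le\bar\alpha$, $\kappa\ge4\kappa_0$ and $0<\varepsilon\le1/\kappa$,

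$$N^*(\alpha,\kappa,\varepsilon)=\Theta\big(\kappa^\nu\log(1/\varepsilon)\big),$$

with constants depending only on $\bar\alpha$. Along any sequence of such parameters, $N^*=O(\sqrt\kappa\log(1/\varepsilon))$ if and only if $\alpha\log\kappa$ is bounded.

**Proof:** Proposition 1, with $x^0=0$, gives the upper bound. Proposition 2 gives $N^*\ge\frac12(\kappa/\kappa_0)^\nu\log(1/(2\varepsilon))$. Finally, $\nu-\frac12=\theta/(2\pi-2\theta)$ lies between $\alpha/(2\pi)$ and $\alpha/2$. Q.E.D.

For $\alpha=0$ we recover the classical order $\sqrt\kappa$ [15, 19]. For $\alpha>0$, the closest earlier results that we know concern particular algorithms with inexact steps. Golub and Overton [7] analyzed inexact Chebyshev and Richardson iterations. Knyazev and Lashuk [11] showed that variable preconditioning can slow conjugate gradients to the rate of steepest descent. Proposition 2 concerns arbitrary methods and exact answers.

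Dragomir, Taylor, d'Aspremont and Bolte [5] ruled out acceleration for Bregman gradient methods. Their kernels approach nonsmooth functions, whereas our proximal terms can be arbitrarily close to the square, by part (c).

## 5. Spiral Iterations are a Special Case

If $\Phi$ is a strongly concave quadratic, a sweep over two blocks is an affine map with real eigenvalues. We now show that a small nonquadratic perturbation permits rotation.

**Proposition 3** Let $w\in\mathbb C$ and $m=w/(1-w)$ satisfy

$$0<|w|\le\frac{(1-\alpha)^2}{1200},\qquad|\arg m|\le\theta.\tag{5.1}$$

Then $\sigma=\operatorname{Re}m\ge(1-\alpha)|w|/2$. Moreover, there is a function $D_w$ on $\mathbb C\times\mathbb C$, satisfying Assumption A (b), such that:

(a) $f(x,y)=\frac\sigma2|x|^2+D_w(x,y)$ is strongly convex.

(b) For every $y$, the minimizer of $f(\cdot,y)$ is $(1-w)y$.

(c) The gradient of $D_w(x,y)-\frac12|x-y|^2$ is $3\alpha$-Lipschitz.

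We use the following extension theorem of Wells [18]; see also Le Gruyer [12]. Suppose that values $h(a)$ and vectors $g(a)$ are prescribed on a subset of a Euclidean space, and that

$$h(b)\le h(a)+\tfrac12\langle g(a)+g(b),b-a\rangle+\tfrac14\|a-b\|^2-\tfrac14\|g(a)-g(b)\|^2\tag{5.2}$$

for all $a,b$ in the subset. Then $h$ extends to a differentiable function on the whole space whose gradient is 1-Lipschitz and agrees with $g$ on the subset.

**Proof:** Put $\varphi=\arg m$. Since $\cos\varphi\ge1-\alpha$ and $|w|/2\le|m|\le2|w|$, we have

$$(1-\alpha)|w|/2\le\sigma\le(1-\alpha)/2.\tag{5.3}$$

The number $e^{-i\varphi}\cos\varphi-1$ has modulus $\beta=|\sin\varphi|\le\alpha$. Write it as $\beta\eta$ with $|\eta|=1$.

Prescribe the value $\operatorname{Re}\eta/2$ and the gradient $\eta$ at the point $1$. Prescribe zero value and zero gradient at $0$ and at every $\xi$ with $|\xi|\ge4$. Condition (5.2) holds with equality for the points $0$ and $1$, in either order. For $1$ and a point at distance $t\ge3$ from it, the condition follows from $(1+t)/2\le(t^2-1)/4$. The remaining pairs are trivial. Let $h:\mathbb C\to\Re$ be the resulting extension, and define

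$$H(d,v)=|v|^2h(d/v)\quad(v\ne0),\qquad H(d,0)=0,$$

$$D_w(x,y)=\tfrac12|x-y|^2+\beta H(x-y,\,-wy).$$

We first estimate the gradient of $H$. Since $h$ is bounded, $H$ has zero gradient wherever $v=0$. Elsewhere,

$$\nabla_dH=v\,k_1(d/v),\qquad\nabla_vH=v\,k_2(d/v),$$

where $k_1=\nabla h$ and $k_2(\xi)=2h(\xi)-\bar\xi\,\nabla h(\xi)$. Both functions vanish for $|\xi|\ge4$. Inside that disc, $|\nabla h(\xi)|\le\min\{|\xi|,4-|\xi|\}\le2$. Hence $k_1$ is 1-Lipschitz and $k_2$ is 10-Lipschitz.

Let $k$ be any $\Lambda$-Lipschitz function that vanishes for $|\xi|\ge4$. Then $v\,k(d/v)$, extended by zero at $v=0$, is $\Lambda$-Lipschitz in $d$. It is also $4\Lambda$-Lipschitz in $v$. Indeed, if $\xi=d/v$ satisfies $|\xi|\le4$, then

$$|v\,k(d/v)-v'k(d/v')|\le\big(|k(\xi)|+\Lambda|\xi|\big)|v-v'|\le4\Lambda|v-v'|.$$

The case $|d/v'|\le4$ is symmetric, and otherwise both terms vanish. Writing $\Delta$ for the increment between two points, we conclude that

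$$|\Delta\nabla_dH|\le|\Delta d|+4|\Delta v|,\qquad|\Delta\nabla_vH|\le10|\Delta d|+40|\Delta v|.\tag{5.4}$$

Together with $h(0)=0$ and $\nabla h(0)=0$, this proves Assumption A (b). It also proves (c), because the Lipschitz constant in question is at most

$$\beta\big[\sqrt2(\sqrt2+4|w|)+|w|(10\sqrt2+40|w|)\big]\le3\alpha.$$

Now set $d=x-y$ and $v=-wy$. By (5.4),

$$\begin{aligned}\langle\Delta\nabla f,\Delta(x,y)\rangle&\ge\sigma|\Delta x|^2+(1-\alpha)|\Delta d|^2-14|\Delta d||\Delta v|-40|\Delta v|^2\\&\ge\sigma|\Delta x|^2+\frac{1-\alpha}2|\Delta d|^2-\frac{138}{1-\alpha}|\Delta v|^2.\end{aligned}$$

We have $|\Delta v|^2\le2|w|^2(|\Delta x|^2+|\Delta d|^2)$. By (5.1) and (5.3), $276|w|^2/(1-\alpha)\le\sigma/2$. The last expression is therefore at least $\frac\sigma2(|\Delta x|^2+|\Delta d|^2)$, which proves (a).

Finally, at $x=(1-w)y$ we have $d=v$, so

$$\nabla_1D_w(x,y)=v(1+\beta\eta)=-wy\,e^{-i\varphi}\cos\varphi=-|m|\cos\varphi\,(1-w)y=-\sigma x.$$

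This proves (b). Q.E.D.

## 6. Translation Invariant Terms are an Exception

The term $D_w$ depends on position as well as on $x-y$, and the proof that $f$ is convex uses the curvature of $\psi$. By contrast, a nonquadratic penalty in the construction of [17, §6] produces a coupling that depends only on $p_1-p_2$. For such couplings the usual momentum scheme remains fully accelerated on quadratic costs.

**Proposition 4** Let Assumption A hold, let $\psi$ be quadratic with Hessian $A$, and let $D(x,y)=g(x-y)$. Put $q=1/(1+2\kappa)$ and $\|x\|_A^2=\langle x,Ax\rangle$. Then the iteration

$$x^r=P\Big(x^{r-1}+\frac{1-\sqrt q}{1+\sqrt q}\,(x^{r-1}-x^{r-2})\Big),\qquad x^{-1}=x^0,$$

satisfies $\|x^r-x^*\|_A^2\le(2/q)(1-\sqrt q)^r\|x^0-x^*\|_A^2$.

**Proof:** The conjugate $g^*$ is differentiable, is strongly convex with modulus $1/2$, and is minimized at $0$. Let $G(x)=g^*(A(x^*-x))$. The equation $x=P(y)$ is equivalent to

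$$y-x=-\nabla g^*(A(x^*-x))=A^{-1}\nabla G(x).$$

Thus $P$ is the exact proximal map of $G$ in the inner product $\langle\cdot,A\,\cdot\rangle$. In that inner product, $G$ has modulus $1/(2\kappa)$. Its Moreau envelope $\tilde G$ has modulus $q$ and a 1-Lipschitz gradient, and $P$ is a gradient step with unit stepsize on $\tilde G$.

The stated iteration is therefore Nesterov's constant momentum method. By [16, §2.2.1], it satisfies

$$\tilde G(x^r)-\tilde G(x^*)\le(1-\sqrt q)^r\|x^0-x^*\|_A^2.$$

Strong convexity completes the proof. Q.E.D.

## Appendix A

Here we prove Proposition 2. We first choose eigenvalues that no polynomial of degree $N$ can damp quickly, and realize them by Proposition 3. We then show that an arbitrary method does little better than a polynomial.

The first step follows the potential-theoretic treatment of matrix iterations [6, 10], in which exponents determined by corner angles are classical. The last step adapts the resisting oracles of [15] and the reductions to Krylov spaces by random rotation in [3, 4].

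Put

$$\rho=1-(\kappa_0/\kappa)^\nu,\qquad K=(N+1)^2,\qquad L=2N+2M+1.$$

A method names at most $L$ vectors, counting its output. Since $1/2\le\rho<1$, we have

$$\rho^N\ge\exp\big(-2N(\kappa_0/\kappa)^\nu\big).\tag{A.1}$$

**Lemma 2** There are numbers $w_1,\ldots,w_K$ satisfying (5.1) and $(1-\alpha)|w_j|/2\ge1/\kappa$, and weights $\mu_j\ge0$ with sum one, such that

$$\sum_j\mu_j|q(w_j)|^2\ge\rho^{2N}q(0)^2\tag{A.2}$$

for every real polynomial $q$ of degree at most $N$. The left side is positive whenever $q\ne0$.

**Proof:** Let $c=(1-\alpha)^2/5000$ and

$$w(z)=c\,(1-\rho/z)(1-\rho z)^\gamma.$$

For $|z|=1$, put $\xi=1-\rho z$. Then $w=c\,\bar\xi\,\xi^\gamma$, so $c(1-\rho)^{1+\gamma}\le|w|\le4c$. These inequalities give both required bounds on $|w|$.

From $|1-\xi|\le1$ we get $\cos(\arg\xi)\ge|\xi|/2$, and hence $|\arg\xi|\le\pi/2-|\xi|/2$. It follows that

$$|\arg w|=(1-\gamma)|\arg\xi|\le\theta-\frac{\theta|\xi|}{\pi}.$$

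On the other hand,

$$|\arg(1-w)|\le\frac{|\operatorname{Im}w|}{1-|w|}\le2\theta|w|\le4c\,\theta|\xi|.$$

As $4c\le1/\pi$, every value of $w$ on the unit circle satisfies (5.1).

The function $z^Nq(w(z))$ extends holomorphically to $|z|<1/\rho$, and it equals $\rho^Nq(0)$ at $z=\rho$. Let $\omega$ be the Poisson probability measure on the unit circle for the point $\rho$. Poisson's formula and the Cauchy–Schwarz inequality give

$$\int|q(w(z))|^2\,d\omega(z)\ge\rho^{2N}q(0)^2.$$

The integral is positive for $q\ne0$, because $\omega$ has positive density and $w$ takes infinitely many values on the circle.

For real $q$, the integrand is the quadratic form of the matrix $[\operatorname{Re}(w^i\bar w^l)]_{0\le i,l\le N}$ in the coefficients of $q$. These matrices form a compact subset of an affine space of dimension less than $K$. By Carathéodory's theorem, their mean under $\omega$ is a convex combination of $K$ of them. Q.E.D.

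We can now define $\Phi$. Identify $\Re^n$ with the complex matrices having $K$ rows and $2KL$ columns, under the real Frobenius inner product. Let $a^i$ be the matrix whose $i$th column is $(\sqrt{\mu_1},\ldots,\sqrt{\mu_K})$ and whose other columns vanish. Put $x^*=a^1$. With $\sigma_j$ and $D_{w_j}$ as in Proposition 3, set

$$\psi(x)=\sum_{j,i}\frac{\sigma_j}2|x_{ji}-x^*_{ji}|^2,\qquad D(x,y)=\sum_{j,i}D_{w_j}(x_{ji}-x^*_{ji},\,y_{ji}-x^*_{ji}).$$

Proposition 3 and Lemma 2 show that $\Phi\in\mathcal Q(\alpha,\kappa)$ and that part (c) holds. If $B$ denotes multiplication of row $j$ by $w_j$, for each $j$, then

$$P(y)=y-By+Bx^*,\qquad\|q(B)a^i\|^2=\sum_j\mu_j|q(w_j)|^2.\tag{A.3}$$

**Lemma 3** Let a real subspace $Z$ grow from $\{0\}$ by two kinds of steps, in any order: adjoining a vector $v^i$, or adjoining $P(z)$ for some $z$ in the current subspace. If at most $N$ steps are of the second kind, then every $z$ in the final subspace satisfies

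$$z-x^*=-q(B)x^*+\sum_iq_i(B)v^i$$

for real polynomials $q,q_i$ of degree at most $N$, with $q(0)=1$.

**Proof:** By (A.3) and induction, after $t$ steps of the second kind, $Z$ lies in the span of the vectors $B^lx^*$ with $1\le l\le t$ and $B^lv^i$ with $0\le l\le t$. Q.E.D.

In both remaining parts we construct $W$ while the method runs. We let $S$ be the span of the named vectors and the returned maximizers, keep $W$ defined on $S$, and put $Z=WS$. Maximization over $p_2$ returns $p_1$ and needs no further attention. Function values are determined as soon as $W$ is defined on the named vectors.

**Proof of part (a):** The partial gradients of $\Phi_W$ are those of $\Phi$ multiplied by $W^T$. Let $G$ be the span of the partial gradients of $\Phi$ needed so far. We maintain injective linear maps $W:S\to\Re^n$ and $V:G\to\Re^n$ such that

$$\langle Vg,y\rangle=\langle g,Wy\rangle\qquad(g\in G,\ y\in S).\tag{A.4}$$

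The map $V$ will be the restriction of $W^T$. At all times, $\dim S+\dim G\le L+N+2M<n$.

Initially only column 1 is marked as used. We keep both $Z$ and $G$ supported in the used columns. The map $P$ and the partial gradients of $\Phi$ preserve this support condition. There are three kinds of extension.

(i) *The method names a vector $y\notin S$.* Let $i$ be the first unused column. Choose $z^i\in G$ with $\langle g,z^i\rangle=\langle Vg,y\rangle$ for all $g\in G$. Set

$$Wy=v^i=z^i+t_ia^i,$$

where $t_i>0$ is so large that

$$\|q(B)z^i\|\le\frac{t_i}{2\sqrt L}\|q(B)a^i\|\tag{A.5}$$

for all real $q$ of degree at most $N$. Such a $t_i$ exists by the positivity statement in Lemma 2. Since $a^i$ is orthogonal to $G$ and $Z$, injectivity and (A.4) are preserved. Mark column $i$ as used. At most $L+1$ columns are ever needed.

(ii) *A maximization produces $z=P(Wp_2)\notin Z$.* The equations $\langle Vg,y\rangle=\langle g,z\rangle$, for $g\in G$, define an affine set of dimension $n-\dim G>\dim S$. Choose a solution $y\notin S$, set $Wy=z$, and return $y$.

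(iii) *An evaluation produces a partial gradient $g\notin G$.* The values of $Vg$ allowed by (A.4) form an affine set of dimension $n-\dim S>\dim G$. Choose one outside $VG$ and return it.

When no extension is needed, we answer using the existing maps. The output $\hat x$ is treated as a named vector.

We next complete $W$ to an invertible matrix. The spaces $(VG)^\perp$ and $G^\perp$ have equal dimension, and $W$ maps $S\cap(VG)^\perp$ injectively into $G^\perp$. Extend this restriction to an isomorphism from $(VG)^\perp$ onto $G^\perp$. This defines $W$ on $S+(VG)^\perp$, with (A.4) still valid. On a basis of a complementary subspace, choose any values satisfying (A.4).

Now $W^T$ agrees with $V$ on $G$. If $Wy=0$, then $y\in(VG)^\perp$ by (A.4), and so $y=0$. Thus $W$ is invertible, and all answers given were the true answers for $\Phi_W$.

By Lemma 3,

$$W\hat x-x^*=d+\sum_iq_i(B)z^i,\qquad d=-q(B)a^1+\sum_it_i\,q_i(B)a^i.$$

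The terms of $d$ occupy different columns and are therefore orthogonal. Hence $\|d\|\ge\rho^N$ by (A.2) and (A.3). By (A.5) and the Cauchy–Schwarz inequality, $\|\sum_iq_i(B)z^i\|\le\|d\|/2$. It follows that $\|W\hat x-x^*\|\ge\rho^N/2$, and (A.1) gives the result. Q.E.D.

**Proof of part (b):** The class $\mathcal Q(\alpha,\kappa)$ is invariant under orthogonal changes of variables, so it contains $\Phi_W$.

Condition on the internal randomness of the method. We use a standard property of a uniformly distributed isometry: the image of a fixed unit vector is uniform on the sphere, and given this image, the isometry between the orthogonal complements is again uniform. The same holds for preimages. By induction, given the history and the restriction of $W$ to $S$, the map $W:S^\perp\to Z^\perp$ is a uniform isometry.

We may therefore generate the run as follows. Draw independent standard Gaussian vectors $v^1,\ldots,v^L$ in $\Re^n$.

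When the method names a vector outside $S$, map its normalized component in $S^\perp$ to the normalized projection onto $Z^\perp$ of the next unused $v^i$. This adjoins $v^i$ to $Z$. When a maximizer $P(Wp_2)$ lies outside $Z$, give its normalized component in $Z^\perp$ an independent uniform preimage on the unit sphere of $S^\perp$. At the end, complete $W$ uniformly.

Lemma 3 gives

$$W\hat x-x^*=-q(B)a^1+\sum_iq_i(B)v^i,\qquad q(0)=1.$$

Let $Y\subset\mathbb C^{2KL}$ be the complex span of all rows of $v^1,\ldots,v^L$. Project each row of the last identity onto $Y^\perp$. The sum disappears, because $B$ only multiplies rows by scalars. Row $j$ of $a^1$ is $\sqrt{\mu_j}\,e_1$, where $e_1$ is the first coordinate vector. Consequently,

$$\|W\hat x-x^*\|^2\ge\operatorname{dist}(e_1,Y)^2\sum_j\mu_j|q(w_j)|^2\ge\rho^{2N}\operatorname{dist}(e_1,Y)^2.$$

Almost surely $Y$ has dimension $KL$, and its distribution is unitarily invariant. Hence $\mathbb E\operatorname{dist}(e_1,Y)^2=1/2$. Taking expectations and applying (A.1) completes the proof. Q.E.D.
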